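# Logarithmic stability bounds for a probabilistic domain decomposition algorithm for planar elliptic boundary value problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PDDSparse algorithm reduces an elliptic boundary value problem to a sparse interface system with matrix $G$. Bernal and Morón-Vidal bounded $\|G^{-1}\|_\infty$ by a quantity that grows linearly with $p$, the number of knots per interface. Their bound rests on a sign heuristic and neglects interpolation errors. We replace the linear growth by $\mathcal O(TH^{-2}\log p+\log^2p)$ for large $p$, where $H$ is the subdomain size and $T$ bounds the mean exit time from the domain. This holds for uniformly elliptic planar operators with Lipschitz diffusion coefficients, and with absorbing and $C^2$ reflecting boundaries, under explicit sign and accuracy conditions on the interpolation. For the Dirichlet Laplacian on a square with $m\times m$ subdomains we determine the leading constants:
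$$\kappa_\infty(G)=\frac{8T}{\pi H^2}\log p+\frac{2}{\pi^2}\log^2p+\mathcal O(m^2+\log p),$$
where $T$ is now the maximal mean exit time. This formula uses no heuristic. It holds for piecewise linear interpolation, and for Gaussian interpolation on finite stencils in a stated range of parameters.

**Keywords:** Domain decomposition, Feynman-Kac formula, condition number, inverse positivity, Gaussian interpolation.

**MSC classifications:** 65F35, 65N55, 65N75, 65C05, 65D05

## 1 Introduction

Probabilistic domain decomposition [1] computes the solution of an elliptic boundary value problem (BVP) on artificial interfaces by simulating diffusions, after which the subdomain problems decouple. In the PDDSparse variant [3], each diffusion is confined to a small patch. The interface values then solve a sparse, unsymmetric system with matrix $G$. The norm of $G^{-1}$ governs how statistical and interpolation errors propagate.

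Bernal and Morón-Vidal proved [2, Theorem 10] that
$$\|G^{-1}\|_\infty\le 1+\frac{\max_i\mathbb E[\tau_i^\Omega]}{\min_j\mathbb E[\tau_j]},\tag{1}$$
where $\tau_i^\Omega$ and $\tau_i$ are the exit times from the domain and from the patch, starting at knot $i$. Their argument neglects interpolation errors. It also takes the off-diagonal entries of $G$ to be nonpositive, on the strength of a heuristic that identifies Gaussian cardinal functions with sincs. Let $H$ be the subdomain side, $\Delta z$ the knot spacing, $p=H/\Delta z$, and $T$ the maximal mean exit time. For Brownian motion, a knot next to a grid crossing has $\mathbb E[\tau_j]\le H\Delta z$. The bound (1) is therefore at least of order $TH^{-2}p$. We know of no later improvement for this matrix.

We show that the true dependence on $p$ is logarithmic. Theorem 5 gives, for large $p$,
$$\|G^{-1}\|_\infty\le C\big(TH^{-2}\log p+\log^2p\big)$$
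for variable coefficients and mixed boundary conditions (BCs), under the regularity assumptions of Section 2. It allows quantified interpolation errors and sign violations, both of which are set to zero in [2].

Theorem 9 treats the Dirichlet Laplacian on a square with $m\times m$ subdomains, the model problem of [2], and gives
$$\|G^{-1}\|_\infty=\frac{4T}{\pi H^2}\log p+\frac1{\pi^2}\log^2p+\mathcal O(m^2+\log p).$$
Neither term of the general bound can thus be improved. The formula holds for piecewise linear interpolation and every $m\ge2$. It also holds for the Gaussian matrix itself, with no sign assumption, when the shape parameter and the stencil elongation obey condition (G) of Section 3. For this model we further show that $\kappa_2(G)/\kappa_\infty(G)\to\infty$ as $p\to\infty$, provided that $m$ exceeds an absolute constant. The agreement between the two condition numbers reported in [2] is therefore preasymptotic.

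The mechanism is the following. A trajectory that starts near a crossing leaves its patch at a distance from the crossing which is roughly the old one times the modulus of a Cauchy variable. The logarithm of that distance performs a centred random walk of variance $\pi^2/4$, on an interval of length $\log p$. Bound (1) charges every step as if it were the shortest one. As in [2], we compare with a supersolution, but ours accounts for each scale separately.

Logarithms of this kind are familiar in finite element substructuring [5]. For instance, the block Jacobi preconditioned Schur complement has condition number $\mathcal O(H^{-2}(1+\log^2p))$; see [6]. For slabs, which have no crossings, Dirckx, Yesypenko and Martinsson [7] obtain $\mathcal O(H^{-2})$ for a system closely related to $G$. Those are energy norm bounds for symmetric positive definite discretisations, and they do not apply to $G$. We borrow two tools: Lorenz's comparison with a product of M-matrices [8], and the polynomial form of Gaussian interpolants used by Platte and Driscoll [9].

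Section 2 fixes the setting. Section 3 estimates the entries of $G$ in the model problem. Section 4 contains the bounds, and Section 5 concludes.

## 2 The PDDSparse algorithm

### 2.1 Elliptic BVPs with mixed BCs

Let $\Omega\subset\mathbb R^2$ be a bounded domain whose boundary has an absorbing part $\partial\Omega_A$ and a reflecting part $\partial\Omega_R$. The BVP prescribes $\mathcal Lu+a_0u$ in $\Omega$, $u$ on $\partial\Omega_A$, and $\partial_Nu-\varphi u$ on $\partial\Omega_R$. Here $\partial_N$ is the outward normal derivative, $a_0,\varphi\le0$, and
$$\mathcal L=\tfrac12\sum_{k,l}a_{kl}\partial_k\partial_l+\mathbf b\cdot\nabla .$$

**Assumption (A).** On $\mathbb R^2$, the matrix $[a_{kl}]$ is bounded, Lipschitz and uniformly positive definite, and $\mathbf b$ is bounded. Either $\partial\Omega_R=\emptyset$, in which case we put $D=\mathbb R^2$, or $\Omega\subset D$ and $\partial\Omega_R\subset\partial D$ for a bounded $C^2$ domain $D$.

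Let $X_t$ be the diffusion generated by $\mathcal L$. It is normally reflected on $\partial\Omega_R$, with local time $\xi_t$, and stopped at the time $\tau^\Omega$ when it hits $\partial\Omega_A$. Its Feynman-Kac weight is
$$Y_t=\exp\Big(\int_0^ta_0(X_s)\,ds+\int_0^t\varphi(X_s)\,d\xi_s\Big)\in[0,1].$$

A *time majorant* is a bounded function $\Psi\ge0$ on $\overline\Omega$ such that
$$\mathbb E_x[\Psi(X_\sigma)+\sigma]\le\Psi(x)\quad\text{for all stopping times }\sigma\le\tau^\Omega.\tag{2}$$
We write $T=\sup\Psi$. The least time majorant is $\mathbb E_x[\tau^\Omega]$, if this is bounded. By Itô's formula, any nonnegative $\Psi\in C^2(\overline\Omega)$ with $\mathcal L\Psi\le-1$, and $\partial_N\Psi\ge0$ on $\partial\Omega_R$, is also one.

### 2.2 Discretisation

The plane is tiled by squares of side $H$, whose vertices are the *crossings*. There are $N$ *knots* $x_i\in\overline\Omega$ on the grid lines. Those on $\partial\Omega_A$ are *Dirichlet knots*, and the others are *free*. Each free knot is assumed to be either a crossing or at distance at least $\Delta z$ from every crossing. Put
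$$p=H/\Delta z,\qquad \ell=\log p .$$

The squares containing a free knot $x_i$ form a rectangle. It is $2H\times2H$ for a crossing and $H\times2H$ otherwise. Its intersection with $\Omega$ is the *patch* $\Pi_i$, and the straight pieces of its boundary inside $\Omega$ are the *interfaces* of the patch. Each interface has a *stencil* $\mathcal S$ of collinear knots, possibly elongated beyond the patch corners. It also has an interpolation operator $\mathcal Iw=\sum_{j\in\mathcal S}w(x_j)H_j$, with cardinal functions $H_j$.

### 2.3 The linear system

Start $X$ at a free knot $x_i$. Let $\tau_i$ be the first time it hits $\partial\Omega_A$ or an interface of $\Pi_i$, and let $\mathcal E_i$ be the event that it stops on an interface. The PDDSparse matrix is $G=I-B$, where
$$(Bw)_i=\mathbb E_{x_i}\big[Y_{\tau_i}(\mathcal Iw)(X_{\tau_i});\,\mathcal E_i\big].\tag{3}$$
The rows of $B$ at Dirichlet knots vanish, and so does its diagonal.

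We identify functions with their vectors of values at the knots. Inequalities, absolute values and the parts $B^\pm=\max(\pm B,0)$ are taken entrywise. We denote by $\mathbf 1$ the vector of ones, and $\|\cdot\|$ means $\|\cdot\|_\infty$.

**Assumption (I).** There are $C_I,\eta\ge0$ such that $\|B^-\|\le\eta$ and, on every interface,
$$|\mathcal Iw-w|\le C_I\Delta z^2\|D^2w\|+\eta\|w\|\qquad\text{for all }w\in C^2(\overline\Omega).$$

Piecewise linear interpolation with spacing $\mathcal O(\Delta z)$ satisfies (I) with $\eta=0$. The idealisation in [2] amounts to $C_I=\eta=0$.

## 3 Approximation of the entries of $G$

In the *model problem*, $\mathcal L=\frac12\Delta$, $a_0=0$, and $\Omega$ is a square of side $mH$, $m\ge2$, with Dirichlet BCs. The knots are equispaced and $p$ is an integer. By scaling we take $\Delta z=1$, so that $\Omega=(0,mp)^2$. Let $V$ be the set of crossings in $\Omega$. A free row of $G$ is a *perimeter* row if its patch has a side on $\partial\Omega$, and *floating* otherwise. Put
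$$M=m^2+\ell,\qquad\epsilon=\ell^{-2}.$$

The interpolation is either piecewise linear, or by translates of $e^{-z^2/\gamma^2}$. In the Gaussian case each stencil is elongated by $n_e\ge0$ knots at every end not on $\partial\Omega$, and we assume
$$\log(\ell m^{1/4})\le\gamma^2\le\ell,\qquad 2\gamma^2\log(m^2/p)\le n_e\le p/4.\tag{G}$$
For large $p$, such $\gamma$ and $n_e$ exist whenever $m\le(p/\ell)^4$. No elongation is required if $m^2\le p$.

In the model problem, $p$ exceeds an absolute constant. The constants $C,c>0$ are absolute, as are those implied by $\mathcal O$.

### 3.1 Exit densities

Fix a free knot $x_i$ and let $k=k_i$ be its distance to $\partial\Pi_i$. Then $k=p$ at a crossing, and $1\le k\le p/2$ otherwise. This distance is attained at a crossing which is the midpoint of a side of length $2p$. We call that side the *near side*, choosing one in case of a tie. Let $\alpha_i$ be the probability of exiting through $\partial\Omega$.

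Parametrise the line containing a side by arclength $z$, with origin at the midpoint for the near side. Let $r$ be the distance to $x_i$, and let $\rho$ be the exit density on the side, extended by zero to the line. Put $\rho_0=k/(\pi(k^2+z^2))$ for the near side and $\rho_0=0$ for the others. On the others, $r\ge p/2$.

**Lemma 1** *The following hold.*

i) *The density $\rho$ vanishes at the corners, and $\rho=\rho_0+\rho_1$, where $|\rho_1|\le Ck/p^2$ and $\rho_1$ has Lipschitz constant at most $Ck/p^3$. In particular, $\rho\le Ck/r^2$ and $|\rho'|\le Ck/r^3$.*

ii) *$\rho\ge ck/r^2$ at points of a side at distance at least $p/4$ from its corners. Hence $\alpha_i\ge ck/p$ in perimeter rows, and $\alpha_i\ge c$ if the near side lies on $\partial\Omega$.*

iii) *$kp/4\le\mathbb E[\tau_i]\le kp$.*

*Proof.* Rescale to $p=1$. By odd reflection, the Green function of a rectangle is smooth off the diagonal up to the boundary, corners included. So $\rho$ is smooth in the starting and exit points while these stay apart. It vanishes when the exit point is a corner, and when $k=0$. On the near side, reflection shows that subtracting the half-plane kernel $\rho_0$ removes the singularity. The mean value theorem in $k$ gives i).

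For small $r$, i) gives $\rho\ge\rho_0/2$. For the remaining $r$, Harnack's inequality in the disc of radius $1/2$ about the centre of the patch gives $\rho\ge ck$. This proves ii). For iii), compare with the inscribed disc about the centre and with the narrowest circumscribed strip. □

### 3.2 Gaussian cardinal functions

Put $\lambda=\gamma^{-2}$ and $q=e^{-2\lambda}$, and define
$$H_\infty(z)=e^{-\lambda z^2}\prod_{l\ge1}\frac{(1-q^{l+z})(1-q^{l-z})}{(1-q^l)^2},\qquad S(z)=\frac{\lambda\sin\pi z}{\pi\sinh\lambda z}.$$
The first is the cardinal function of the infinite grid. Its approximation by $S$ is known [4]; we need the following quantitative form. Let $\delta(z)$ be the distance from $z$ to the complement of the interval spanned by the stencil. Set $H_j=0$ for integers $j\notin\mathcal S$.

**Lemma 2** *Assume (G). Then:*

i) *$|S(z)|\le2e^{-\lambda|z|}$ and $\int S=1+\mathcal O(e^{-9\gamma^2})$. Moreover, $H_\infty=\vartheta S$, where $\vartheta$ is $1$-periodic and $\vartheta=1+\mathcal O(e^{-2\pi^2\gamma^2})$.*

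ii) *$\sum_{j\in\mathbb Z}H_\infty(z-j)=1+\mathcal O(e^{-9\gamma^2})$ and $\sum_{j\in\mathbb Z}(z-j)H_\infty(z-j)=\mathcal O(e^{-9\gamma^2})$.*

iii) *For $z$ in the interval spanned by the stencil,*
$$\sum_{j\in\mathbb Z}(1+|z-j|)\,|H_j(z)-H_\infty(z-j)|\le Cp^{0.85}e^{-\lambda\delta(z)/2}.$$

*Proof.* The bound on $S$ follows from $t/\sinh t\le(1+2t)e^{-t}$ for $t>0$. Jacobi's triple product shows that $H_\infty(z)\sinh\lambda z$ is a constant multiple of $\sum_n(-1)^ne^{-\lambda(z+n-1/2)^2}$. By Poisson summation, it is then a multiple of
$$\sum_{l\ge0}(-1)^le^{-\pi^2\gamma^2l(l+1)}\sin\big((2l+1)\pi z\big).$$
Since $H_\infty(0)=1$, the claim on $\vartheta$ follows. The Fourier transform of $S$ is
$$\hat S(\xi)=\tfrac12\tanh\tfrac{\pi\gamma^2(\pi+\xi)}2+\tfrac12\tanh\tfrac{\pi\gamma^2(\pi-\xi)}2 .$$
Evaluating at $0$ completes i). Poisson summation for $S$ and $zS(z)$ gives ii), because $\pi^2>9$.

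For $j\in\mathcal S$ we have
$$H_j(z)=e^{-\lambda(z-j)^2}\prod_{n\in\mathcal S,\,n<j}\frac{1-q^{z-n}}{1-q^{j-n}}\prod_{n\in\mathcal S,\,n>j}\frac{1-q^{n-z}}{1-q^{n-j}}.$$
Indeed, the right side is cardinal, and expanding it in powers of $q^z$ gives a combination of Gaussians centred in $\mathcal S$. With $Q(z)=\prod_{n\notin\mathcal S}(1-q^{|z-n|})$, it follows that
$$H_j(z)=H_\infty(z-j)\,Q(j)/Q(z)\qquad(j\in\mathbb Z).$$
By convexity and comparison with an integral, for $t\ge0$,
$$-\sum_{l\ge1}\log(1-q^{t+l})\le-q^t\sum_{l\ge1}\log(1-q^l)\le q^t\,\frac{\pi^2\gamma^2}{12}.$$
The farther end of the stencil is at distance at least $p/2$, and $\gamma^2\le\ell$. Hence $1/Q(z)\le Cp^{\pi^2/12}$ and $0\le1-Q\le2\ell q^{\delta}$, the latter both at $z$ and at $j$. Since $\delta(j)\ge\delta(z)-|z-j|$,
$$|H_j(z)-H_\infty(z-j)|\le C\ell p^{\pi^2/12}e^{-\lambda|z-j|/2}e^{-\lambda\delta(z)/2}.$$
Summing, and using $\pi^2/12<0.83$, gives iii). □

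An interface contributes $\beta_j=\int\rho H_j$ to $B_{ij}$. Write $r_j=|x_j-x_i|$, and note that $r_j\le2p$ on the stencil.

**Lemma 3** *Assume (G). For $j\in\mathcal S$,*
$$|\beta_j-\rho(j)|\le\Big(\frac1{4\pi}\mathbb 1_{\{r_j\le\sqrt p\}}+C\epsilon k\Big)r_j^{-2}.\tag{4}$$
*For every affine function $A$, with the maximum taken over the interface,*
$$\Big|\sum_{j\in\mathcal S}\beta_jA(j)-\int\rho A\Big|\le C\epsilon\,(M^{-1}+\alpha_i)\max|A|.\tag{5}$$

*Proof.* Within $p/4$ of a corner, $\rho$ is at most $Ck/p^3$ times the distance to that corner. Thus Lemma 2 iii) yields
$$\int\rho(z)\sum_j(1+|z-j|)\,|H_j(z)-H_\infty(z-j)|\,dz\le Ckp^{-2.1}e^{-\lambda n'/2},\tag{6}$$
where $n'=n_e$ in floating rows and $n'=0$ in perimeter rows. The right side is at most $Cp^{-0.1}m^{-2}$ in the first case, by (G), and at most $Cp^{-1.1}\alpha_i$ in the second. Also, $e^{-9\gamma^2}\le\ell^{-9}m^{-2}\le\epsilon/M$. With Lemma 2 ii), this proves (5).

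We turn to (4). By (6), replacing $H_j$ by $H_\infty(\cdot-j)$ costs at most $C\epsilon k/r_j^2$. Replacing $H_\infty$ by $S$ costs no more, by Lemma 2 i) and the bound $\rho(z)\le Ckr_j^{-2}(1+|z-j|)^2$. The same lemma gives
$$\Big|\int\rho_1(z)S(z-j)\,dz-\rho_1(j)\Big|\le Ck\gamma^4p^{-3}+Ckp^{-2}e^{-9\gamma^2}\le C\epsilon k/r_j^2 .$$

It remains to treat $\rho_0$ on the near side. We have
$$\int\rho_0(z)S(z-j)\,dz=\operatorname{Im}\,\mathrm{p.v.}\!\int\frac{\lambda e^{i\pi\zeta}}{\pi\sinh\lambda\zeta}\,\rho_0(\zeta+j)\,d\zeta .$$
Move the contour to $\operatorname{Im}\zeta=y$, where $y\in(\gamma^2-1,\gamma^2]$ is half an odd integer. The half residue at $0$ contributes exactly $\rho_0(j)$. On the new contour,
$$|\sinh\lambda\zeta|\ge ce^{\lambda|\operatorname{Re}\zeta|},\qquad|\rho_0(\zeta+j)|\le(1+2|\zeta|)^2\rho_0(j),$$
the latter because $|\zeta+j+ik|\ge|\zeta+j-ik|\ge1/2$. That integral is therefore at most $C\gamma^4e^{-\pi\gamma^2}\rho_0(j)\le C\epsilon\rho_0(j)$.

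If $k<y$, the pole $-j+ik$ contributes too. With $t=\lambda k\le1$ and $t'=\lambda j$, the modulus of its contribution is
$$\frac{\lambda e^{-\pi k}}\pi\,\frac{\cosh t'\,\sin t}{\sinh^2t'+\sin^2t}\le e^{-\pi k}\,\frac{1+t'^2}{0.7\cosh t'}\,\rho_0(j).$$
Here we used $0.7t^2\le\sin^2t\le t^2$, and that $(t'^2+t^2)/(\sinh^2t'+t^2)$ is nondecreasing in $t$. The last fraction in the display is below $3$, and $3ke^{-\pi k}<1/4$. So the contribution is at most $1/(4\pi r_j^2)$. If $r_j>\sqrt p$, then $|t'|\ge\sqrt p/(2\ell)$ and that fraction is $\mathcal O(\epsilon)$. □

## 4 Analysis of $G$

### 4.1 Bounding the norm of the inverse

This subsection concerns the general BVP. We choose units with $H\le1$. Constants may depend on the bounds in (A), on $D$ and on $C_I$. Let $\mathcal B_R(v)$ be the open disc of radius $R$ about $v$. We first build a potential for a single scale.

**Lemma 4** *Assume (A). For $v\in\mathbb R^2$ and $0<R\le H$ there is $g\in C^2(\overline D)$, vanishing outside $\mathcal B_H(v)$, such that $0\le g\le C\log(2H/R)$, $|D^2g|\le CR^{-2}$, and*
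$$\mathcal Lg\le-R^{-2}\mathbb 1_{\mathcal B_R(v)}+CH^{-2}\mathbb 1_{\mathcal B_H(v)}\ \text{ in }D,\qquad \partial_Ng\ge R^{-1}\mathbb 1_{\mathcal B_R(v)}-CH^{-1}\mathbb 1_{\mathcal B_H(v)}\ \text{ on }\partial D.$$

*Proof.* Let $H'=r_0H$, with $r_0\le1$ small in terms of $D$. If $R\ge H'/2$, or if $\mathcal B_{H'}(v)$ misses $\overline D$, take $g=0$.

Otherwise, suppose first that $\mathcal B_{H'}(v)$ meets $\partial D$. Flatten the boundary and apply an affine map. This gives $C^2$ coordinates $y$ in which $D$ is locally $\{y_2>0\}$ and $v=(0,d)$, with $|d|\le CH$. Writing $\hat r=(|y-v|^2+R^2)^{1/2}$, we can arrange that
$$\mathcal L=\tfrac12\Delta+\mathcal O(\hat r)D^2+\mathcal O(1)\nabla,\qquad\partial_N=b(y)\big(\nu\partial_1-\partial_2+\mathcal O(\hat r)\nabla\big),$$
where $c\le b\le C$ and $\nu$ is a bounded constant.

Put $d^*=(d^2+R^2)^{1/2}$ and $v^*=(0,-d^*)$. Then $|y-v^*|^2-\hat r^2=2y_2(d^*+d)\ge0$. Define
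$$g_0=\log\frac H{\hat r}+\log\frac H{|y-v^*|}-2\nu\arg(y-v^*),\qquad\arg\in(0,\pi).$$
We have $|D^ng_0|\le C\hat r^{-n}$ for $n=1,2$, and $\Delta g_0=-2R^2/\hat r^4$. On $y_2=0$,
$$(\nu\partial_1-\partial_2)g_0=\frac{(1+2\nu^2)d^*-d}{\hat r^2}\ge\frac{R^2}{2\hat r^3}.$$
Hence $\mathcal Lg_0\le-R^2/\hat r^4+C/\hat r$ and $\partial_Ng_0\ge cR^2/\hat r^3-C$.

The function $\hat r$ is convex with $\Delta\hat r\ge1/\hat r$, so $\mathcal L\hat r\ge c/\hat r-C$. For suitable $C_1$ and $C_2$, the function $g_1=g_0-C_1\hat r+C_2$ therefore satisfies, in $\mathcal B_{H'}(v)\cap\overline D$,
$$0\le g_1\le C\log(2H/R),\qquad\mathcal Lg_1\le-R^2/\hat r^4+C,\qquad\partial_Ng_1\ge cR^2/\hat r^3-C .$$
Outside $\mathcal B_{H'/2}(v)$ we have $|D^ng_1|\le CH^{-n}$ for $n=0,1,2$. Multiply $g_1$ by a large constant and by a cutoff that equals one on $\mathcal B_{H'/2}(v)$ and is supported in $\mathcal B_{H'}(v)$. This gives $g$.

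If $\mathcal B_{H'}(v)\subset D$, the same argument works with an affine change of variables and $g_0=\log(H/\hat r)$. □

**Theorem 5** *Assume (A) and (I). Let $\Psi$ be a time majorant, let $\varepsilon_\Psi$ be the supremum of $|\mathcal I\Psi-\Psi|$ over all interfaces, and put*
$$\Lambda=TH^{-2}\log p+\log^2p .$$
*There are constants $p_0,c_0,c,C>0$ with the following property. If $p\ge p_0$ and $\eta\Lambda+\ell H^{-2}\varepsilon_\Psi\le c_0$, then $G$ is invertible, $B$ has spectral radius at most $1-c/\Lambda$, and*
$$\|G^{-1}\|_\infty\le C\Lambda,\qquad\kappa_\infty(G)\le C\Lambda .$$

*Proof.* Let $K\ge2$ be a constant, to be fixed below, and assume $p\ge K$. Let $\mathcal R$ be the set of radii $2^{-n}H\ge K\Delta z$, $n\ge0$. Sum the functions of Lemma 4 over all crossings $v$ and all $R\in\mathcal R$, and call the result $w_0$. There are $\mathcal O(\ell)$ radii, and each point lies in at most four discs $\mathcal B_H(v)$.

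If $D\ne\mathbb R^2$, a cutoff of the distance to $\partial D$ gives a function $\chi\ge0$ with $\partial_N\chi=1/H$ and $|D^n\chi|\le CH^{-n}$ for $n\le2$. Otherwise, let $\chi=0$. Put $w_1=1+w_0+C\ell\chi$, with $C$ large. For every crossing $v$ and every $R\in\mathcal R$,
$$\mathcal Lw_1\le-R^{-2}\mathbb 1_{\mathcal B_R(v)}+C_3\ell H^{-2},\qquad\partial_Nw_1\ge R^{-1}\mathbb 1_{\mathcal B_R(v)}.\tag{7}$$
Moreover, $1\le w_1\le C\ell^2$ and $\Delta z^2\|D^2w_1\|\le C(K^{-2}+\ell p^{-2})$. None of these constants depends on $K$. Our supersolution is
$$w=w_1+C_3\ell H^{-2}\Psi,\qquad1\le w\le C\Lambda .$$

Let $x_i$ be a free knot which is not a crossing. Write $x_i=v+d\mathbf e$, where $v$ is a nearest crossing, $|\mathbf e|=1$ and $\Delta z\le d\le H/2$. Let $R$ be the least element of $\mathcal R$ with $R\ge2d$. Then $d/R\ge1/(2K)$. Define
$$\theta(x)=c_1\,\frac{(x-v)\cdot\mathbf e}R\Big(1-\frac{|x-v|^2}{R^2}\Big)_+^3 .$$
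If $x_i=v$ is a crossing, take $R=H$ and omit the linear factor. In both cases $\theta$ vanishes on the interfaces of $\Pi_i$, and $\theta(x_i)\ge c/K$. For a small constant $c_1$, we also have $|\theta|\le1$, $|\mathcal L\theta|\le R^{-2}\mathbb 1_{\mathcal B_R(v)}$ and $|\nabla\theta|\le R^{-1}\mathbb 1_{\mathcal B_R(v)}$.

Apply Itô's formula to $w_1-\theta$, using (7), and add $C_3\ell H^{-2}$ times (2). This gives
$$\mathbb E_{x_i}[(w-\theta)(X_{\tau_i})]\le w(x_i)-\theta(x_i).$$
Since $w-\theta\ge0$, $Y\le1$, and $\theta(X_{\tau_i})=0$ on $\mathcal E_i$,
$$\mathbb E_{x_i}[Y_{\tau_i}w(X_{\tau_i});\mathcal E_i]\le w(x_i)-c/K .$$
By (3), (I) and $|B|=B+2B^-$,
$$(|B|w)_i\le w_i-\frac cK+C\Big(\frac1{K^2}+\frac\ell{p^2}+\eta\Lambda+\frac{\ell\,\varepsilon_\Psi}{H^2}\Big).$$
Choose $K$ large, then $p_0$ large and $c_0$ small. For some $c'\in(0,1]$ we obtain
$$|B|w\le w-c'\mathbf 1.\tag{8}$$
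This also holds in Dirichlet rows, because $w\ge1$.

Consequently, $|B|w\le(1-c'/\|w\|)w$, which bounds the spectral radius. Iterating (8) gives $\sum_{n\ge0}|B|^n\mathbf 1\le w/c'$, so $\|G^{-1}\|\le C\Lambda$. Finally, (I) gives $\|G\|\le2+3\eta$. □

**Remark 1** If $\Psi\in C^2(\overline\Omega)$, then $\ell H^{-2}\varepsilon_\Psi\le C_I\ell p^{-2}\|D^2\Psi\|+\eta\Lambda$. For piecewise linear interpolation, the only requirement is then that $p$ exceed a threshold independent of $H$. Such a $\Psi$ always exists for Dirichlet BCs: take a constant minus a suitable exponential of one coordinate. Under the idealisation of [2], one may take $\Psi=\mathbb E[\tau^\Omega]$ and $\eta=\varepsilon_\Psi=0$.

The supersolution also controls the Monte Carlo matrix.

**Corollary 6** *In Theorem 5, let the interpolation be piecewise linear. Let $\tilde G=I-\tilde B$ be obtained by replacing each expectation (3) by a mean over $\tilde N$ independent, exactly simulated trajectories. If $0<\delta<1$ and $\tilde N\ge C\Lambda^2\log(N/\delta)$, then $\|\tilde G^{-1}\|_\infty\le C\Lambda$ with probability at least $1-\delta$.*

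*Proof.* We have $\tilde B\ge0$, and $(\tilde Bw)_i$ is a mean of independent variables in $[0,\|w\|]$. By Hoeffding's inequality and a union bound, (8) holds for $\tilde B$, with $c'/2$, with the stated probability. □

### 4.2 Inverse positivity in the model problem

From now on we consider the model problem, with either interpolation. Gaussian cardinal functions change sign, so $G$ need not be an M-matrix. Let $B_0$ be $B$ with the negative entries of its perimeter rows replaced by zero. Put $G_0=I-B_0$ and $Z=G-G_0\ge0$. Set $\alpha_i=1$ at Dirichlet knots.

Lemma 1 and (4) give two estimates. First,
$$B_{ij}\ge ck_i/r_j^2\tag{9}$$
if $x_j$ lies on an interface of $\Pi_i$, at distance at least $p/4$ from the corners. Indeed, when $r_j\le\sqrt p$ we have $\rho(j)=(1+\mathcal O(1/p))k_i/(\pi r_j^2)$, and otherwise Lemma 1 ii) applies. Second, all other stencil knots lie within $p/4$ of a corner, and they satisfy
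$$B_{ij}\ge-C\epsilon k_i/p^2.\tag{10}$$
Both estimates also hold for piecewise linear interpolation, where $Z=0$.

**Lemma 7** *We have $Z\mathbf 1\le C\epsilon\alpha$ and $\|G\|=2+\mathcal O(\epsilon)$. If $G_0w>0$ for some $w>0$, then $G_0$ is invertible and $G_0^{-1}\ge0$.*

*Proof.* By (9) and (10), the row sums of $B^-$ are at most $C\epsilon k_i/p$. Lemma 1 ii) then gives the bound on $Z$. With (5), we also get $\sum_j|B_{ij}|=1-\alpha_i+\mathcal O(\epsilon)$. Next to a crossing in $V$ we have $\alpha_i=\mathcal O(1/p)$, whence the value of $\|G\|$.

For the last claim we follow Lorenz [8], and show that $B_0^-\le\frac14(B^+)^2$. Suppose $(B_0)_{ij}<0$. Then row $i$ is floating, and $x_j$ lies within $p/4$ of a corner $v\in V$ of $\Pi_i$, on a grid line through $v$. The boundary of $\Pi_i$ contains a grid edge that issues from $v$ perpendicularly to that line.

Let $x_l$ be a knot in the middle half of this edge. Then $B_{il}\ge ck_i/p^2$ by (9). The patch $\Pi_l$ has an interface of length $2p$ that is centred at $v$ and contains $x_j$, so $B_{lj}\ge c/p$. Summing over $l$ gives $((B^+)^2)_{ij}\ge ck_i/p^2$. By (10), this exceeds $4(B_0^-)_{ij}$ for large $p$.

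Thus $G_0=J-F$, where $J=(I-\frac12B^+)^2$ and $F\ge0$. Since $\|B^+\|<2$, we have $J^{-1}\ge I$. Now $J^{-1}Fw=w-J^{-1}G_0w<w$, so $J^{-1}F$ has spectral radius below one. Hence $G_0^{-1}=\sum_{n\ge0}(J^{-1}F)^nJ^{-1}\ge0$. □

### 4.3 Asymptotics of the norm of the inverse

Let $\Psi=\mathbb E_x[\tau^\Omega]$ and $T=\max\Psi$. By scaling, $T=t_0m^2p^2$, where $t_0\approx0.147$ is the value for the unit square. If $\varsigma(t,\cdot)$ is the one-dimensional survival probability in $(0,mp)$, then $\Psi(y_1,y_2)=\int_0^\infty\varsigma(t,y_1)\varsigma(t,y_2)\,dt$. The heat equation for $\varsigma$ gives
$$-2\le\partial_1^2\Psi\le0,\qquad-2\le\partial_2^2\Psi\le0.\tag{11}$$

Let $\Gamma$ be the $p$-periodic function of mean zero with $-\Delta\Gamma=2\pi(\sum_{v\in p\mathbb Z^2}\delta_v-p^{-2})$. Let $d_*$ and $d$ be the distances to $p\mathbb Z^2$ and to $V$. Then $\psi=\Gamma-\log(p/d_*)$ is a fixed periodic Lipschitz function of $x/p$. Define
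$$s=\log(p/d),\qquad\phi=\Psi/p^2,\qquad h=s+\psi+\pi\phi .$$
When sampling these functions at the knots, we assign to $s$ the value $\ell$ on $V$. All three are $\mathcal O(1)$ on $\partial\Omega$. Let $\mathbf 1_V$ be the indicator vector of $V$, and put
$$\omega_i=1/k_i+\alpha_i+\epsilon(1+M\alpha_i).$$

**Lemma 8** *In every free row,*
$$\begin{aligned}
M(G_0\mathbf 1)_i&=M\alpha_i+\mathcal O(\omega_i),\\
(G_0\phi)_i&=\mathbb E[\tau_i]/p^2+\mathcal O(\omega_i),\\
(G_0h)_i&=(\ell+\mathcal O(1))(\mathbf 1_V)_i+\mathcal O(\omega_i),\\
(G_0s^2)_i&=-\pi^2/4+\ell^2(\mathbf 1_V)_i+\mathcal O(k_i/p+\ell\omega_i).
\end{aligned}$$

*Proof.* Let $f$ be one of $M\mathbf 1$, $\phi$, $h$, $s^2/\ell$. Denote the piecewise linear quantities by a superscript "lin".

*Step 1: $(B_0f)_i=(B^{\rm lin}f)_i+\mathcal O(\omega_i)$.* Only the Gaussian case needs proof. Since $\|f\|\le CM$, Lemma 7 gives $|(Zf)_i|\le C\omega_i$. On each stencil we can write $f_j=A(j)+\tilde f_j$, with $A$ affine and
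$$|A|\le CM,\qquad|\tilde f_j|\le C\big(1+|s_j-\log(p/k)|\big).$$
For $s$ and $s^2/\ell$, take the constants $\log(p/k)$ and $\log^2(p/k)/\ell$. For $\phi$, take a chord and use (11). By (5), the affine part contributes $\mathcal O(\omega_i)$.

Lemma 1 gives $|\beta_j^{\rm lin}-\rho(j)|\le C/r_j^2$. Together with (4), this yields $|\beta_j-\beta^{\rm lin}_j|\le C(1+\epsilon k)/r_j^2$. It now suffices to check that
$$\sum_jr_j^{-2}\big(1+|s_j-\log(p/k)|\big)\le C/k .$$
On the near side, the terms with $|j|\le p/2$ equal $(1+|\log(k/\max(|j|,1))|)/(k^2+j^2)$, and they sum to $\mathcal O(1/k)$. The other $\mathcal O(p)$ terms have $r_j\ge p/2$ and $\sum|s_j|\le Cp$. They contribute $\mathcal O((1+\log(p/k))/p)=\mathcal O(1/k)$.

Since $(B^{\rm lin}\mathbf 1)_i=1-\alpha_i$, the first identity follows.

*Step 2: for the other three functions, $(B^{\rm lin}f)_i=\mathsf Pf+\mathcal O(\omega_i)$, where $\mathsf Pf=\mathbb E_{x_i}[f(X_{\tau_i})]$.* The sides on $\partial\Omega$ contribute $\mathcal O(\alpha_i)$. On an interface, the interpolation error has integral $\mathcal O(1)$, for the following reasons.

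- At distance $z\in[1,p/2]$ from a point of $V$, the second derivatives of $s$ and $s^2/\ell$ are $\mathcal O(z^{-2})$.
- For $z<1$, their errors are at most $C(|\log z|+\log^2z)$.
- The errors of $\psi$ and $\phi$ are $\mathcal O(1/p)$.

As $\rho\le C/k$, the claim follows.

*Step 3: evaluation of $\mathsf Pf$.* We have $\phi(x_i)-\mathsf P\phi=\mathbb E[\tau_i]/p^2$, which gives the second identity.

Call row $i$ *singular* if $k\le p/4$ and the midpoint $v$ of the near side belongs to $V$. In all other rows, $k/p+\alpha_i\ge c$ and $\mathsf P(|s|+s^2)=\mathcal O(1)$. In those rows $s(x_i)=\mathcal O(1)$ as well, unless $x_i\in V$. This proves the fourth identity in nonsingular rows. It also proves the third at crossings, and in nonsingular perimeter rows, where $\alpha_i\ge c$.

Suppose $x_i\notin V$. Then $\Gamma+\pi\phi$ is harmonic in $\Pi_i$, with logarithmic singularities at finitely many boundary points. It therefore equals its Poisson integral. The difference $h-(\Gamma+\pi\phi)=\log(d_*/d)$ vanishes on floating patches. In a singular perimeter row, this difference vanishes in $\mathcal B_{p/2}(v)$, and its modulus has integral $\mathcal O(p)$ over $\partial\Pi_i$. Outside that disc $\rho\le Ck/p^2$, so it contributes $\mathcal O(k/p)=\mathcal O(\alpha_i)$. This completes the third identity.

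Finally, in a singular row use polar coordinates $(R,\theta)$ about $v$, with $\theta=0$ at $x_i$. The function $\log^2(p/R)-\theta^2$ is harmonic in the patch and equals its Poisson integral. On the near side $|\theta|=\pi/2$, and the other sides have probability $\mathcal O(k/p)$. Hence
$$\mathsf P\log^2(p/R)-s(x_i)^2=\mathsf P\theta^2=\pi^2/4+\mathcal O(k/p).$$
The difference $s^2-\log^2(p/R)$ vanishes in $\mathcal B_{p/2}(v)$ and contributes $\mathcal O(k/p)$, as before. □

**Theorem 9** *Consider the model problem with piecewise linear interpolation, or with Gaussian interpolation subject to (G). There is an absolute constant $p_0$ such that, for $p\ge p_0$ and $m\ge2$, the matrix $G$ is invertible and*
$$\|G^{-1}\|_\infty=\frac{4T}{\pi H^2}\log p+\frac{1}{\pi^2}\log^2p+\mathcal O(m^2+\log p),\qquad\frac{T}{H^2}=t_0m^2 .$$
*The implied constant is absolute.*

*Proof.* We approximate $G_0^{-1}\mathbf 1$ by
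$$U=\frac4{\pi^2}(\ell h-s^2)=\frac4{\pi^2}s(\ell-s)+\frac4\pi\ell\phi+\mathcal O(\ell).\tag{12}$$
Put $\mu_i=\ell/k_i+k_i/p+M\alpha_i+\ell(\mathbf 1_V)_i$ in free rows, and $\mu_i=M$ in Dirichlet rows. In free rows, $\ell\omega_i\le2\mu_i+1/\ell$. Lemma 8 and the bound $U=\mathcal O(\ell)$ on $\partial\Omega$ give
$$|G_0U-\mathbf 1|\le C(\mu+\ell^{-1}\mathbf 1).\tag{13}$$

To absorb $\mu$, consider
$$W=2h-\ell\mathbf 1_V+\phi+KM\mathbf 1,$$
with $K$ a large constant. Then $M\le W\le CKM$. In a free row,
$$(B_0\mathbf 1_V)_i\ge c/k_i-C\alpha_i .$$
Indeed, either the midpoint of the near side belongs to $V$ and contributes at least $c/k_i$ by (9), or $\alpha_i\ge c$. The boundedly many other crossings in the stencils contribute at least $-C\epsilon/k_i$, by (10). Lemmas 1 and 8 therefore give
$$(G_0W)_i\ge(\ell-C)(\mathbf 1_V)_i+c\,\frac\ell{k_i}+\frac{k_i}{4p}+(KM-C\ell)\alpha_i-CK\omega_i .$$
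Fix $K$ so that $KM-C\ell\ge M$. Since $\omega_i\le2\mu_i/\ell+\epsilon$, for large $p$ we obtain
$$\mu\le C(G_0W+\epsilon\mathbf 1).\tag{14}$$
This holds in Dirichlet rows as well, because $W\ge M$.

Combining (13) and (14),
$$|G_0U-\mathbf 1|\le C_4(G_0W+\ell^{-1}\mathbf 1).\tag{15}$$
As $U\ge-C\ell$, we may enlarge $C_4$ so that $w=U+C_4W>0$. By (15), $G_0w\ge(1-C_4/\ell)\mathbf 1>0$. Lemma 7 now shows that $G_0^{-1}\ge0$.

Let $y=G_0^{-1}\mathbf 1$, so that $\|G_0^{-1}\|=\|y\|$. Applying $G_0^{-1}$ to (15) gives $|U-y|\le C_4(W+y/\ell)$. Since $\|U\|\le C\ell M$, it follows first that $\|y\|\le C\ell M$, and then that
$$\|y-U\|\le CM.$$

Next we pass from $G_0$ to $G$. By (14), $\|G_0^{-1}\mu\|\le CM$, and hence $\|G_0^{-1}\alpha\|\le C$. Lemma 7 then gives $\|G_0^{-1}Z\|\le C\epsilon$. Thus $G$ is invertible, and
$$G^{-1}=(I+G_0^{-1}Z)^{-1}G_0^{-1},\qquad\|G^{-1}\|=(1+\mathcal O(\epsilon))\|y\|=\|U\|+\mathcal O(M).\tag{16}$$

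It remains to evaluate $\|U\|$. By (12),
$$-C\ell\le U\le\frac{\ell^2}{\pi^2}+\frac{4\ell T}{\pi p^2}+C\ell.$$
By (11) and symmetry, $\Psi(x)\ge T-|x-x_c|^2$, where $x_c$ is the centre of $\Omega$. Take a crossing of $V$ nearest to $x_c$, and a knot at distance $\lceil\sqrt p\,\rceil$ from it. At this knot, $s=\ell/2+\mathcal O(1)$ and $\phi=T/p^2+\mathcal O(1)$. The upper bound for $U$ is therefore attained up to $\mathcal O(\ell)$. □

### 4.4 The condition number of $G$

**Corollary 10** *Under the hypotheses of Theorem 9:*

i) $\kappa_\infty(G)=\dfrac{8t_0}\pi m^2\log p+\dfrac2{\pi^2}\log^2p+\mathcal O(m^2+\log p)$.

ii) *If $m$ and $p$ exceed an absolute constant, then $\kappa_2(G)\ge cm^2\sqrt p/\log p$. In particular, $\kappa_2(G)/\kappa_\infty(G)\ge c\sqrt p/\log^3p$.*

*Proof.* Part i) follows from Theorem 9 and Lemma 7.

For ii), let $f_i=1/k_i+\ell(\mathbf 1_V)_i$ in free rows, and $f_i=0$ in Dirichlet rows. Then $\|f\|_2\le Cm\ell$ and $0\le f\le\mu$. By Lemma 8,
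$$G_0h\le C(f+\alpha+\epsilon\mathbf 1+\epsilon M\alpha).$$
Apply $G_0^{-1}$, and use the bounds on $y$, $G_0^{-1}\alpha$ and $G_0^{-1}\mu$ together with (16). This gives
$$G^{-1}f\ge ch-C(1+m^2/\ell)\mathbf 1 .$$
In the central square of side $mp/2$ we have $\phi\ge m^2/16$, by comparison with the disc inscribed in $\Omega$. For large $m$ and $p$, at least $cm^2p$ entries of $G^{-1}f$ thus exceed $cm^2$. Hence $\|G^{-1}\|_2\ge cm^2\sqrt p/\ell$. Finally, $\|G\|_2\ge1$ because $G$ has unit diagonal. □

**Rates in typical scenarios.** The number of knots is $N\asymp m^2p$, and [2] obtains $\kappa_\infty(G)=\mathcal O(N)$ in three scenarios. Within the hypotheses of Theorem 9, Corollary 10 gives the exact order in each.

i) *The domain grows, with $H$ and $\Delta z$ fixed.* Then $\kappa_\infty(G)\asymp N(\log p)/p$ once $m^2\ge\log p$. The growth is linear, with a slope that tends to zero as $p$ increases.

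ii) *The knots are refined, with $\Omega$ and $H$ fixed.* Then $\kappa_\infty(G)\sim(2/\pi^2)\log^2N$.

iii) *The subdomains shrink, with $\Omega$ and $\Delta z$ fixed.* Then $N\asymp m$, while $\kappa_\infty(G)\asymp m^2\log p$ once $m^2\ge\log p$. This is consistent with the superlinear growth, below the bound (1), that was observed in [2] for this scenario only.

## 5 Conclusions

Under the assumptions of Theorem 5, refining the interfaces of PDDSparse costs only logarithmic factors in the maximum norm, instead of the linear factor in (1). For the model problem, Theorem 9 shows that both logarithmic terms are present and gives their constants. It does so also for Gaussian interpolation under (G), without a sign heuristic.

The results have some limits. The thresholds $p_0$ and the error constants have not been made explicit. Outside the model problem, the sign condition in (I) remains a hypothesis for Gaussian interpolation. Corollary 6 does not account for time-stepping bias.

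## References

[1] J. A. Acebrón, M. P. Busico, P. Lanucara and R. Spigler, Domain decomposition solution of elliptic boundary-value problems via Monte Carlo and quasi-Monte Carlo methods, *SIAM J. Sci. Comput.* 27 (2005).

[2] F. Bernal and J. Morón-Vidal, Analysis and preconditioning of a probabilistic domain decomposition algorithm for elliptic boundary value problems, arXiv preprint, December 2023.

[3] F. Bernal, J. Morón-Vidal and J. A. Acebrón, A hybrid probabilistic domain decomposition algorithm suited for very large-scale elliptic PDEs, *Comput. Math. Appl.* 146 (2023).

[4] J. P. Boyd and L. Wang, An analytic approximation to the cardinal functions of Gaussian radial basis functions on an infinite lattice, *Appl. Math. Comput.* 215 (2009).

[5] J. H. Bramble, J. E. Pasciak and A. H. Schatz, The construction of preconditioners for elliptic problems by substructuring I, *Math. Comp.* 47 (1986).

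[6] T. F. Chan and T. P. Mathew, Domain decomposition algorithms, *Acta Numerica* 3 (1994).

[7] S. Dirckx, A. Yesypenko and P.-G. Martinsson, An overlapping domain decomposition method based on solution-transfer operators, arXiv:2510.25991.

[8] J. Lorenz, Zur Inversmonotonie diskreter Probleme, *Numer. Math.* 27 (1977).

[9] R. B. Platte and T. A. Driscoll, Polynomials and potential theory for Gaussian radial basis function interpolation, *SIAM J. Numer. Anal.* 43 (2005).
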